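# On-Line Learning of Nonseparable Data in Subexponential Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—The perceptron convergence theorem bounds the number of mistakes on any sequence of separable examples. This paper gives a counterpart for arbitrary sequences, including noisy and contradictory ones. Suppose that examples have $p$ discrete inputs and that an optimal set of weights misclassifies $M$ of them. For every fixed $\epsilon>0$, a randomized on-line algorithm makes at most $(1+\epsilon)M+B$ mistakes in expectation and takes time $B$ per example, where $B=\exp(O(p^{4/5}\log^4p))$. Nothing is assumed about the source or order of the examples, the margin, or the size of the weights. The algorithm grows a layer of intermediate cells and trains its output cells by an additive rule. The result extends to linear machines, towers, and other small networks.**

## I. Introduction

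Gallant's pocket algorithm [1] was designed to make perceptron learning behave well when no set of weights fits all the examples. Its target is an *optimal* set of weights, one with the fewest errors. The guarantee in [1] gives up two features of the perceptron convergence theorem: examples must be drawn at random, and there is no useful bound on how long learning takes.

This paper addresses both points. On **every** sequence of examples with inputs in $\{+1,-1,0\}^p$, the algorithm of Section IV satisfies

$$\mathbb E[\text{mistakes}]\le(1+\epsilon)M+\exp\big(O(\epsilon^{-8}p^{4/5}\log^4p)\big),\tag{1}$$

where $M$ is the number of mistakes of the best weights in hindsight. The last term of (1) also bounds the memory and the time per example. It does not depend on the length of the sequence.

Earlier on-line methods each give up part of this guarantee.

- *Enumeration:* Weighted majority voting over all threshold functions achieves the factor $1+\epsilon$, but takes exponential time [2], [3]. Learning each input vector separately costs an exponential number of extra mistakes.
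- *Restarting:* The polynomial-time algorithms of Maass and Turán [4] can be restarted after each inconsistency. This multiplies $M$ by a polynomial in $p$.
- *Convex losses:* Bounds for perceptron learning on nonseparable data [5] involve margins and distances to the hyperplane. They can exceed $M$ by an exponential factor.

More is known for independent examples. Kalai *et al.* [6] used polynomial regression to learn halfspaces under special distributions, and disjunctions under all distributions, with arbitrary labels. Diakonikolas, Kane, and Ren [7] improved the bound for disjunctions. Alman, Patel, and Servedio [8] learn noise-free functions of $k$ halfspaces in time $2^{\sqrt p(\log p)^{O(k)}}$. The closest work is the recent preprint [9]. It learns halfspace compositions on the Boolean cube from independent, arbitrarily labeled examples in subexponential time, and allows many more cells than are allowed here.

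Independence is a substantial assumption. Under standard cryptographic hypotheses, efficient learning from independent examples does not imply efficient on-line learning [10]. Bound (1) appears to be the first for arbitrary sequences with a constant factor on $M$ in which both the time and the additive term are $2^{o(p)}$.

The proof is organized around one observation. Low-degree polynomials can imitate a threshold cell except on inputs close to its hyperplane. If many inputs *are* close to the hyperplane, and the inputs satisfy two regularity conditions, then the inputs alone locate the weights near one of a subexponential number of small subspaces. Each failure of the polynomials therefore improves what is known about the weights, and only polynomially many improvements are possible.

Several tools are borrowed. Rescaling with a determinant potential comes from the ellipsoid method and from outlier removal [12]. One regularity condition is enforced by Blackwell's argument [13], and a similar condition is used for subspace recovery in [14]. Guessing a Gaussian vector correlated with the weights is central to [8]. The Appendix uses a variant of Stein's identity and a weighted filter of the kind developed in robust statistics [15].

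Section II gives definitions. Section III constructs the intermediate layer, Section IV proves the mistake bound, and Section V derives a generalization bound. The subspace theorem is proved in the Appendix.

## II. Basic Definitions

Let $n=p+1$, and let $X$ be the set of vectors $E\in\{+1,-1,0\}^n$ whose bias input $E_0$ is $+1$. At step $t$ the learner sees $E^t\in X$, predicts a response, and is then shown the correct response $C^t\in\{1,\dots,c\}$.

A *$k$-cell model* is a function

$$E\mapsto G\big(\operatorname{sgn}(W_1\cdot E),\dots,\operatorname{sgn}(W_k\cdot E)\big),$$

where $G:\{\pm1\}^k\to\{1,\dots,c\}$ is arbitrary, $c\le2^k$, and no $W_i\cdot E$ vanishes on $X$.

For a single cell, a zero sum counts as a mistake, so ties can be removed at no cost by moving the bias slightly. A three-valued intermediate cell is determined by two cells without ties. Thus a tower [1] of $j$ cells is a $2j$-cell model. A linear machine with $c$ classes is a $\binom c2$-cell model.

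Any cell without ties has equivalent weights satisfying

$$|W\cdot E|\ge1\quad(E\in X),\qquad |W|\le\sqrt n\,n!.\tag{2}$$

To see this, take a vertex of the polyhedron of weights that give the required signs with margin 1, and apply Cramer's rule.

In Section III and the Appendix, $n$ exceeds a sufficiently large absolute constant, $\kappa=n^{1/5}$, and $\delta\in[1/\kappa,1/2]$ is an accuracy parameter. Put

$$\ell=\lceil\log_2n\rceil,\quad \gamma=\frac{\delta}{256\sqrt\ell},\quad \eta=n^{-6},\quad d=\frac{34\kappa^2}{\delta}+1,\quad K=\frac{\kappa^4\log^4n}{\delta^4}.$$

Constants in $O(\cdot)$ are absolute. For a multiset $U$, the symbols $\mathbb E_U$ and $\Pr_U$ refer to a uniformly chosen member. Matrices have the Frobenius inner product. Time counts real arithmetic operations, with elementary functions, Gaussian sampling, and eigendecomposition treated as exact.

### A. Continuous Values

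Inputs with $b$ bits of precision are covered by replacing them with their binary digits, so that $p$ becomes $pb$. Some limit on precision is necessary. With one unrestricted real input, repeated bisection forces arbitrarily many mistakes on separable data.

## III. An On-Line Distributed Method

The distributed method of [1] places a layer of untrained cells between the inputs and a trainable output. Here such a layer is grown as the inputs arrive. No responses are used in this section.

### A. Sorting Inputs into Regular Windows

For $x\in\mathbb R^r$, write $x^\circ=xx^{\mathsf T}-I$. A multiset $U$ of vectors of length $\sqrt r$ in $\mathbb R^r$, where $r\le n$, is *regular* if

$$\mathbb E_U\langle Q,x^\circ\rangle^2\le2\kappa^2\|Q\|_F^2\quad\text{for all symmetric }Q,\tag{R1}$$

$$\Pr_{x,x'\in U}\big(|x\cdot x'|>\kappa^4\big)\le e^{-\kappa}.\tag{R2}$$

In (R2) the two vectors are drawn independently.

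*1) Applicability:* Any sequence of at most $e^n$ inputs. Each input may depend on the algorithm's earlier random choices.

*2) Algorithm:* A *region* is a subspace of $\mathbb R^n$ with a Euclidean norm $\|\cdot\|$. The root region is $\mathbb R^n$ with norm $|\cdot|/\sqrt n$. A region records the span $V$ of the inputs that have reached it, and keeps one *node* open.

The span $V$ is fixed during the life of a node. Let $r=\dim V$, choose orthonormal coordinates on $V$, and represent an input $E$ by

$$x=\sqrt r\,E/\|E\|\in\mathbb R^r.$$

A node has a size $m$. It fills $n^6$ successive *windows* with $m$ accepted inputs each. Every window consists of $4n^4$ equal *blocks*. The initial size is $m_0=4n^4\lceil e^\kappa\rceil$.

A *test* is a pair $(Q,\beta)$ with $Q$ symmetric, $\|Q\|_F=1$, and $\beta\ge1$. It *fires* if $\langle Q,x^\circ\rangle\ge\beta$. With $Q_0=Q-(\operatorname{tr}Q/r)I$, this says $x^{\mathsf T}Q_0x\ge\beta$, which forces $\beta\le r$. When a test first fires it receives its own region, namely $V$ with the norm

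$$\|v\|'^{\,2}=\frac{v^{\mathsf T}(I-Q_0/2)v}{1-\beta/(2r)}.\tag{3}$$

> 1. Begin at the root region.
> 2. If $E\notin V$, enlarge $V$ to contain $E$, replace the open node by a new node of size $m_0$, discard $E$, and stop.
> 3. Apply the current tests of the open node. If any fires, move to the region of the first one that does, and go to 2. The tests are:
>    - $(\pm Q,\kappa)$, where $Q$ runs through an orthonormal eigenbasis of $\sum x^\circ\otimes x^\circ$. The sum is over the completed blocks of the current window, and the basis is fixed during each block.
>    - $(zz^{\mathsf T}/r,\kappa^2)$, for each *center* $z$ of the current window.
> 4. Accept $x$ into the current window. Make it a center with probability $4n^3e^\kappa/m$, unless the window already has at least $8n^3e^\kappa$ centers.
> 5. If the node is full, replace it by a new node of size $2m$.

Fig. 1. Routing one input $E$.

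*3) Theory:*

**Lemma 1.**

(a) The routing has depth at most $n$ and creates $e^{O(K)}$ nodes.

(b) Every completed window satisfies (R1). Conditional on the history before it began, it is completed and violates (R2) with probability at most $e^{-n^2}$.

(c) Let $W$ satisfy (2). At a node, let $w\in\mathbb R^r$ be the unit vector representing a positive multiple of the functional $E\mapsto W\cdot E$. Then $|w\cdot x|\ge e^{-n^2}$ for every accepted $x$.

*Proof:* (a) Every input reaching a region has norm at most 1 there. This is true at the root and is preserved by (3) whenever the test fires.

Give a node the potential

$$\Phi=r-\log\operatorname{covol}(\mathbb Z^n\cap V),$$

with covolume measured in its norm. The space $V$ is spanned by lattice vectors of norm at most 1, so $\Phi\ge0$. Integer lattices have Euclidean covolume at least 1, so $\Phi\le n+\frac n2\log n$ in the root region.

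The quadratic form (3) has eigenvalues in $[1/2,3]$. Since $\log(1-a)\ge-a-a^2$ for $|a|\le1/2$, its log determinant is at least $\beta/2-1/4$. Changing the norm therefore raises the log covolume by at least $\beta/8$.

A child node also restricts to a subspace $V'\subseteq V$, say of codimension $j$. In the new norm, the projection of $\mathbb Z^n\cap V$ perpendicular to $V'$ contains $j$ independent vectors of length at most $\sqrt3$. Restriction thus lowers the log covolume by at most $j\log\sqrt3\le j$. This is offset by the decrease in $r$. Hence

$$\Phi(\text{child})\le\Phi(\text{parent})-\beta/8.$$

The depth is consequently $O(\kappa^4\log n)\le n$.

A region holds $O(n^2)$ nodes, because its span changes at most $n$ times and sizes double in between. A node therefore has $n^{O(1)}$ children with $\beta=\kappa$ and $n^{O(1)}e^\kappa$ children with $\beta=\kappa^2$. Let $\lambda$ be a large constant times $(\log n)/\kappa$. Then $\sum_{\text{children}}e^{-\lambda\beta/8}\le1/2$. By induction, a subtree whose top node has potential $\Phi$ contains at most $2e^{\lambda\Phi}$ nodes. The total is $\exp(O(\kappa^4\log^2n))$.

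(b) Let $S=\sum(x^\circ\otimes x^\circ-\kappa^2\mathrm{Id})$ over the completed blocks, and let $S_+$ be its positive part. Let $\Delta$ be the contribution of the next block. No eigenvector test fires on an accepted input, so $\langle S_+,\Delta\rangle\le0$. Since $\|S_+\|_F$ is the distance from $S$ to the negative semidefinite cone,

$$\|(S+\Delta)_+\|_F^2\le\|S_++\Delta\|_F^2\le\|S_+\|_F^2+\|\Delta\|_F^2.$$

Each summand has norm at most $2n^2$, so $\|\Delta\|_F\le m/(2n^2)$. After $4n^4$ blocks, $\|S_+\|_F\le m$. Dividing by $m$ gives (R1).

Call $x,x'$ *close* if $(x\cdot x')^2\ge(\kappa^2+1)r$. Every pair counted in (R2) is close. Fix one of the at most $3^n$ possible vectors $x$. The probability that $\lceil me^{-\kappa}/4\rceil$ vectors close to $x$ are accepted, and that the first this many all lose their center coin tosses, is at most $e^{-n^3}$. This holds for adaptive inputs because each coin is fresh. By Chernoff's bound, the limit on centers is reached with probability at most $e^{-n^3}$.

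Outside these events, each accepted vector has at most $me^{-\kappa}/4$ close predecessors in the window. There are then at most $m^2e^{-\kappa}/2+m\le m^2e^{-\kappa}$ close ordered pairs. A union bound gives (b).

(c) By (a) and (3), every region has $\|v\|^2\ge2^{-n}|v|^2/n$. The dual norm of $W$ is thus at most $2^{n/2}n\,n!\le e^{n^2}$. Combine this with $|W\cdot E|\ge1$ and $\|E\|\le1$. □

### B. Following Weights Within a Subspace

*1) Applicability:* A subspace $Z\subseteq\mathbb R^r$ of dimension at most $d$, and at most $n^6$ multisets $U_1,U_2,\dots$ of inputs represented at one node. Each multiset may depend on earlier random choices.

Let $[a]_R$ denote $a$ clipped to $[-R,R]$. Say that $b$ *matches* $v$ at $x$ if

$$\big|[b\cdot x]_n-[v\cdot x]_n\big|\le\eta.$$

*2) Algorithm:* Start with the cube of side $4e^{n^2}$ centered at the origin of $Z$. After receiving $U_i$, sample $n^9$ of its members independently. Cut the cube by all hyperplanes $\{b:b\cdot x=a\}$, where $x$ is sampled and $a\in(\eta/2)\mathbb Z\cap[-n,n]$.

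The *candidates* for $U_i$ are the centroids of the pieces present before $U_i$ arrives. There are $n^{O(d)}$ of them, and they can be computed in time $n^{O(d)}$ by triangulating the arrangement. If $Z=\{0\}$, the only candidate is 0.

*3) Theory:*

**Lemma 2.** Fix $v\in Z$ with $|v|\le e^{n^2}$. With probability at least $1-e^{-n^2}$, for all but $5n^3$ indices $i$ some candidate matches $v$ on at least a fraction $1-\eta$ of $U_i$.

*Proof:* Assume $Z\ne\{0\}$. The hyperplanes from all possible inputs form at most $e^{2n^2}$ pieces. The ball of radius $\eta/(2\sqrt n)$ about $v$ has volume at least $e^{-n^2}$. Some $v'$ in this ball therefore lies inside a piece of volume at least $e^{-3n^2}$.

Follow the centroid $b$ of the current piece containing $v'$. If $b$ fails to match $v$ at $x$, then one of the hyperplanes for $x$ strictly separates $b$ from $v'$. If such points form more than a fraction $\eta$ of $U_i$, the sample misses them with probability at most $e^{-n^3}$.

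Grünbaum's theorem [16] states that a halfspace not containing the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. The initial volume is at most $e^{2n^3}$, so there can be at most $5n^3$ such cuts. □

### C. Finding the Subspace

The main structural result says that a hyperplane passing close to many points of a regular set can be located from those points alone.

**Theorem 1 (subspace theorem).** Given a regular window $U$, a randomized algorithm lists $e^{O(K)}$ subspaces of dimension at most $d$, in time $|U|^{O(1)}e^{O(K)}$. Suppose that a unit vector $w$ and a number $s_*$ satisfy

$$\min_{x\in U}|w\cdot x|\ge e^{-n^2},\qquad \Pr_U(|w\cdot x|\le\gamma s_*)\ge\delta.$$

Then, with probability at least $1-e^{-n^2}$, some listed $Z$ has $\operatorname{dist}(w,Z)\le s_*$. The algorithm is given neither $w$ nor $s_*$. Its time and size bounds require only (R1).

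*Proof:* See the Appendix.

### D. The Intermediate Layer

*1) Applicability:* As in Section III-A.

*2) Algorithm:* Route inputs by Fig. 1. Each node keeps a collection of subspaces, initially containing only $\{0\}$. When a window is completed, add the list given by Theorem 1. For each subspace, run the algorithm of Section III-B on the node's subsequent windows.

For every window, and every candidate $b$ available at its start, create one cell for each monomial of degree at most $D$ in the numbers

$$\frac{[b\cdot x]_{2\sqrt n}}{2\sqrt n},\quad\frac{x_1}{\sqrt n},\ \dots,\ \frac{x_r}{\sqrt n}.$$

Here $D$ is a sufficiently large constant times $\sqrt n/(\gamma\delta)$. The cell outputs its monomial when the current input is accepted into that window, and outputs 0 otherwise.

Let $\varphi_t$ be the vector of activations at step $t$, with zeros for cells not yet created. It is determined by $E^t$ and the state before step $t$.

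*3) Theory:*

**Theorem 2.** There is a bound $A=e^{O(K)}$ with the following properties. On a sequence of at most $T\le e^n$ inputs, the layer has at most $A$ cells, all activations lie in $[-1,1]$, and the total time is $T^{O(1)}A$. For each fixed $W$ without ties, with probability at least $1-e^{-n}$ there is a vector $a$ such that

$$|a|\le A,\qquad|a\cdot\varphi_t|\le1\ \text{ for all }t,\qquad\sum_t\big|a\cdot\varphi_t-\operatorname{sgn}(W\cdot E^t)\big|\le5\delta T+A.$$

*Proof:* The size and time bounds follow from Lemma 1, Theorem 1, and $n^{O(d+D)}=e^{O(K)}$.

Assume (2). Fix a node and let $w$ be as in Lemma 1(c). The analysis follows a pair $(Z,s)$ with $\operatorname{dist}(w,Z)\le s$, starting from $(\{0\},1)$. Call a completed window $U$ *crowded* if

$$\Pr_U(|w\cdot x|\le\gamma s/2)\ge\delta.$$

After a crowded window, Theorem 1 supplies a new pair $(Z',s/2)$. Lemma 1(c) keeps $s\ge e^{-n^2}$, so at most $2n^2$ pairs occur.

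For each pair write $w/s=v+u$, where $v\in Z$ and $u\perp Z$. Then $|u|\le1$ and $|v|\le e^{n^2}$, so Lemma 2 applies to $v$. Over all nodes, these uses of Lemmas 1 and 2 and Theorem 1 fail with probability at most $3Te^{-n^2}\le e^{-n}$. Suppose that none fails.

Call a window *good* if it is complete, is not crowded, and has a candidate $b$ matching $v$ on a fraction at least $1-\eta$. At most $11n^5$ windows of a node are not good.

Consider a point of a good window at which $b$ matches $v$ and $|w\cdot x|>\gamma s/2$. Since $|u\cdot x|\le\sqrt n$, the number

$$[b\cdot x]_{2\sqrt n}+u\cdot x\tag{4}$$

has the sign of $w\cdot x$ and magnitude at least $\gamma/4$. At every point its magnitude is at most $3\sqrt n$.

Jackson's theorem states that an $L$-Lipschitz function on $[-1,1]$ is uniformly within $O(L/D)$ of a polynomial of degree $D$. Apply it to a steep ramp and rescale slightly. This gives a polynomial $q$ of degree at most $D$ with $|q|\le1$ on $[-1,1]$, and with $|q(\xi)-\operatorname{sgn}\xi|\le\delta$ for $\gamma/(12\sqrt n)\le|\xi|\le1$. Expansion in Chebyshev polynomials shows that its coefficients are $2^{O(D)}$.

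In each good window, choose the entries of $a$ to compute $q$ at the number (4) divided by $3\sqrt n$. Set all other entries to zero. Then $|a|\le e^{O(K)}$ and $|a\cdot\varphi_t|\le1$. The average error in a good window is at most $2(\delta+\eta)+\delta\le4\delta$.

The other windows of a node of size $m$ contribute at most $11n^5m$. If $m>m_0$, this is $22/n$ times the number of inputs accepted by the preceding node of that region. These contributions total at most $22T/n\le\delta T$. Nodes of size $m_0$ and discarded inputs contribute $e^{O(K)}$. □

## IV. Single Cells, Linear Machines, and Networks

*1) Applicability:* Any finite sequence of examples, of unknown length. The algorithm is given $k$, $c$, and $\epsilon\in(0,1]$.

*2) Algorithm:* Put $\rho=\epsilon/4$ and $\delta=\rho^2/(5k)$. Let $\psi=(1,\varphi)^{\otimes k}$, where $\varphi$ is the activation vector of Section III-D. Put $R=(A+1)^k$, and choose $T=e^{O(kK)}$ so that

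$$kA+2R^2\sqrt T\le\delta T.\tag{5}$$

If $n$ is bounded, or $\delta<1/\kappa$, or $T>e^n$, then $n=O(kK)$. In these cases let $\psi$ instead be the indicator vector of $E\in X$, take $R=3^n$, and choose $T$ by (5) with the term $kA$ omitted.

Let $e_j$ denote the $j$th coordinate vector of $\mathbb R^c$.

> 1. Start a *run* with an empty intermediate layer and output weight matrix $P=0$.
> 2. Receive $E$. Compute $\psi$ without changing the layer. Let $\pi$ be the probability vector nearest to $P\psi$.
> 3. If some $\pi_j\ge1-\rho$, predict $j$. Otherwise draw the prediction from $\pi$.
> 4. Receive $C$. If $\pi_C\ge1-\rho$, go to 2.
> 5. (Change step.) Let $\nu$ be the unit vector from $\pi$ toward $P\psi$, or 0 if they coincide. Set
> $$P\leftarrow P+\frac{(e_C-\nu)\psi^{\mathsf T}}{2\sqrt T},$$
> and give $E$ to the intermediate layer.
> 6. If this run has had $T$ change steps, go to 1. Otherwise go to 2.

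Fig. 2. The learning algorithm.

*3) Theory:*

**Theorem 3 (mistake bound).** Suppose that some $k$-cell model makes $M$ mistakes on the sequence. Then the algorithm of Fig. 2 makes at most $(1+\epsilon)M+B$ mistakes in expectation, where

$$B=\exp\big(O(k^5\epsilon^{-8}n^{4/5}\log^4n)\big).$$

Its memory and its time per example are also at most $B$.

*Proof:* Consider the change steps of one run. Let $\Sigma$ be the probability simplex, and define

$$L_t(P)=1-(P\psi_t)_{C^t}+\operatorname{dist}(P\psi_t,\Sigma).$$

This function is convex, and at the algorithm's weights $P_t$ it is at least $1-\pi_{C^t}$. The change step is a subgradient step of size $\lambda=1/(2\sqrt T)$, with a subgradient of norm at most $2R$. For any $P^*$ with $\|P^*\|_F\le R$, expanding $\|P_{t+1}-P^*\|_F^2$ and summing, as in [17], gives

$$\sum_t\big(L_t(P_t)-L_t(P^*)\big)\le\frac{R^2}{2\lambda}+2\lambda TR^2=2R^2\sqrt T.\tag{6}$$

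Apply Theorem 2 to the $k$ cells of the model, obtaining $a_1,\dots,a_k$. This is legitimate although the change steps are selected by the learner, because Theorem 2 allows adaptive inputs. Define $P^*$ by

$$P^*\psi_t=\sum_{\sigma\in\{\pm1\}^k}e_{G(\sigma)}\prod_{i=1}^k\frac{1+\sigma_i\,a_i\cdot\varphi_t}{2}.$$

Then $\|P^*\|_F\le R$. The vector $P^*\psi_t$ is the distribution of $G(\sigma)$ for independent signs with means $a_i\cdot\varphi_t$. It lies in $\Sigma$, and so

$$L_t(P^*)\le\mathbf 1[\text{the model errs at }t]+\frac12\sum_i\big|a_i\cdot\varphi_t-\operatorname{sgn}(W_i\cdot E^t)\big|.$$

When indicator vectors are used, let $P^*$ be the table of the model, and the last sum is absent.

By (5) and (6), the sum of $1-\pi_{C^t}$ over the run exceeds the model's mistakes by at most $4k\delta T$, unless Theorem 2 fails. Conditional on the past, failure has probability at most $ke^{-n}\le k\delta$ and costs at most $T$. Each run therefore contributes an expected excess of at most $5k\delta T=\rho^2T$.

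Let $N$ be the total number of change steps, and let $\Lambda$ be the sum of $1-\pi_{C^t}$ over them. Then $\Lambda\ge\rho N$, and at most $N/T+1$ runs are started. Hence

$$\mathbb E\Lambda\le M+\rho^2(\mathbb EN+T)\le M+\rho\,\mathbb E\Lambda+T.$$

No mistake occurs outside a change step. At a change step the probability of a mistake is either $1-\pi_C$, or it is 1 and $1-\pi_C\ge1-\rho$. The expected number of mistakes is thus at most

$$\frac{\mathbb E\Lambda}{1-\rho}\le\frac{M+T}{(1-\rho)^2}\le(1+\epsilon)M+2T.$$

Finally, $T$, the memory, and the time per example are all $e^{O(kK)}$, and $kK=O(k^5\epsilon^{-8}n^{4/5}\log^4n)$. □

*4) Comments:*

- Taking $k=1$ gives (1). For fixed $\epsilon$, the bound remains subexponential for $k\le p^a$ with any $a<1/25$.
- The examples may be chosen in response to the learner's past behavior. The same proof applies to each fixed model, with $M$ replaced by its expectation.

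## V. Analytic Bounds

Theorem 3 also covers the setting that [1] calls $\infty$ training data.

**Corollary 1.** Draw $N$ independent examples from any distribution on which some $k$-cell model has error $\epsilon^*$. Run the algorithm of Fig. 2, and keep the randomized classifier in force at a uniformly chosen step. Its expected error is at most

$$(1+\epsilon)\epsilon^*+B/N.$$

*Proof:* The classifier used at step $t$ is independent of example $t$. Average Theorem 3 over the sample and divide by $N$. □

Thus an additive error $\alpha$ requires only $N=B/\alpha$ examples, however small $\alpha$ is. The bound does not involve the length of the weight vector.

## VI. Discussion

A learner can come within any fixed percentage of the mistakes of the optimal weights, on any sequence of discrete examples, with subexponential time and a subexponential additive term.

The result has limits. The classifier is a network with polynomial cells, not one set of threshold weights. The algorithm stores past inputs, although its storage does not grow with the sequence. It is not proposed for practical use.

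Under an assumption on refuting random XOR formulas, $B$ cannot be made polynomial, even for independent examples [11]. No claim is made that the exponent $4/5$ is optimal. It also remains open whether the additive term can be polynomial while the running time stays subexponential.

## Appendix: Proof of the Subspace Theorem

Expectations and probabilities without subscripts refer to $x\in U$, and $\|f\|^2=\mathbb Ef^2$. The proof has five steps. It describes a sequence of random guesses that succeeds with probability $e^{-O(K)}$, and then repeats that sequence.

**1) *Regularity controls low moments.***

By (R1) and Cauchy–Schwarz, for every function $f$ and vector $u$,

$$\|\mathbb E f x^\circ\|_F^2\le2\kappa^2\|f\|^2,\qquad\mathbb E(u\cdot x)^4\le5\kappa^2|u|^4.\tag{7}$$

Let $Y$ be spanned by the eigenvectors of $\mathbb Exx^{\mathsf T}$ with eigenvalues above 2, and let $\Pi$ project onto $Y^\perp$. Taking $f=1$ in (7) shows that $\dim Y\le2\kappa^2$ and that all eigenvalues are at most $2\kappa$. Therefore

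$$|\mathbb Efx|^2\le2\kappa\|f\|^2,\qquad|\Pi\,\mathbb Efx|^2\le2\|f\|^2.\tag{8}$$

**2) *A Gaussian guess can halve the uncertainty in the weights.***

Let $S\subseteq U$, a function $t$ on $S$ bounded by $n^{O(1)}$, and $\mu\in[\kappa^{-2},1]$ be given. Let $u\perp Y$ be unknown, with $|u|\le1$, and put $z=t(x)+u\cdot x$. Suppose that

$$\Pr(x\in S,\ |z|\le2\gamma)\ge\delta/2,\qquad\Pr(x\in S,\ |z|>1/n)\le\mu.\tag{9}$$

*Then one can produce $\hat u\perp Y$ such that $|\hat u-u|\le1/2$ with probability at least $\exp(-O(\mu\kappa^4\ell^3/\delta^2))$.*

*Proof:* Define a smooth step $F$ by $F(0)=0$ and

$$F'(a)=1-\left(1-\frac{\sin^2a}{a^2}\right)^{\ell}.$$

Then $0\le F'(a)\le\min(1,\ell/a^2)$, and $F'\ge1/2$ on $[-1,1]$. In particular, $|F(a)|\le\min(|a|,2\sqrt\ell)$.

One can write $F'(a)=\int\chi(\xi)\cos(\xi a)\,d\xi$ with $\chi$ piecewise polynomial and supported on $[-2\ell,2\ell]$. By Bernstein's inequality, differentiating a bounded function with frequencies in this interval multiplies its supremum by at most $2\ell$. Hence $|F^{(j)}|\le(2\ell)^{j-1}$ for $j\ge1$. Since $1-F'$ vanishes to order $2\ell$ at 0, also

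$$|F^{(j)}(a)|\le(2\ell)^j\min(1,|a|)\qquad(2\le j\le2\ell).$$

Set

$$\theta=\frac{128\sqrt{\ell\mu}}{\delta},\qquad\tau=\frac1{8\ell^2\kappa^4},\qquad f_j=\mathbf 1_SF^{(j)}(\theta z),\qquad\alpha=\mathbb Ef_1.$$

Since $2\gamma\theta\le1$ and $\theta^2/n^2\le\mu$, condition (9) gives

$$\alpha\ge\delta/4,\qquad\|f_0\|^2\le5\ell\mu,\qquad\|f_j\|^2\le2\mu(2\ell)^{2j}\quad(2\le j\le2\ell).\tag{10}$$

Now define

$$\tilde F(a)=\int\chi(\xi)e^{\tau r\xi^2/2}\,\frac{\sin\xi a}{\xi}\,d\xi,\qquad H(y)=\mathbb E\big[\mathbf 1_S\,x\,\tilde F(\theta t(x)+y\cdot x)\big].$$

The function $H$ does not involve $u$. Convolving $\tilde F$ with a centered Gaussian of variance $\tau r$ gives $F$.

Suppose first that $y=\theta u+\sqrt\tau g$, where $g$ is a standard Gaussian vector. Gaussian integration by parts gives the Hermite expansion

$$\tilde F(\theta z+\sqrt\tau\,g\cdot x)=\sum_{j\ge0}\frac{(\tau r)^{j/2}}{j!}F^{(j)}(\theta z)\,\mathrm{He}_j(g\cdot x/\sqrt r).$$

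Different degrees are orthogonal. For two inputs $x,x'$, the inner product of the Hermite polynomials of degree $j$ is $j!(x\cdot x'/r)^j$. Thus

$$H(y)=\mathbb Ef_0x+\alpha\sqrt\tau\,g+\zeta,\tag{11}$$

where

$$\mathbb E_g|\zeta|^2=\tau\|\mathbb Ef_1x^\circ\|_F^2+\sum_{j\ge2}\frac{\tau^j}{j!}\,\mathbb E_{x,x'}\big[f_j(x)f_j(x')(x\cdot x')^{j+1}\big].$$

These terms are bounded as follows, using $\tau(2\ell)^2=\kappa^{-4}/2$ and $n=\kappa^5$.

- The first term is at most $2\tau\kappa^2\le\mu$, by (7).
- For $j=2$, the expectation equals $\sum_i\|\mathbb Ef_2x_ixx^{\mathsf T}\|_F^2$. Write $xx^{\mathsf T}=x^\circ+I$. By (7) and (8), this sum is at most $(4\kappa^2r+4\kappa r)\|f_2\|^2\le5\kappa^7\|f_2\|^2$. The term is therefore at most $5\mu/(4\kappa)\le\mu$.
- For $j\ge3$, consider pairs with $|x\cdot x'|\le\kappa^4$. Use $2|f_j(x)f_j(x')|\le f_j(x)^2+f_j(x')^2$, together with $\mathbb E_{x'}(x\cdot x')^4\le5\kappa^{12}$ from (7). These pairs contribute at most $5\kappa^{4j}\|f_j\|^2$ to the expectation. Their total is at most
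$$10\mu\sum_{j\ge3}\frac{2^{-j}}{j!}+5\sum_{j>2\ell}\frac{2^{-j}}{j!}\le2\mu.$$
- By (R2), the remaining pairs contribute at most $e^{-\kappa}n\sum_j(\kappa/2)^j/j!=ne^{-\kappa/2}\le\mu$.

So $\mathbb E_g|\zeta|^2\le5\mu$. By Markov's inequality, with probability at least $1/4$ both $|\zeta|^2\le10\mu$ and $|g|^2\le4n$. Let $\mathcal G$ be the corresponding set of vectors $y$.

Equation (11) says that $H(y)$ reveals the noise in $y$. Subtract it by setting

$$\hat u=\frac1\theta\,\Pi\Big(y-\frac{H(y)}{\alpha}\Big).$$

For $y\in\mathcal G$, relations (8), (10), and (11) give

$$|\hat u-u|\le\frac{\sqrt{10\ell\mu}+\sqrt{10\mu}}{\alpha\theta}\le\frac14.$$

The algorithm guesses $\alpha$ among the multiples of $n^{-3}$ in $[\delta/4,1]$. It evaluates $H$ to within $n^{-3}$ by quadrature, in time $|U|e^{O(\kappa)}$, abandoning the attempt if $|y|>n$. No $y\in\mathcal G$ is abandoned. On $\mathcal G$ one has $|\Pi H|\le\sqrt n$, while $1/\alpha\le4\kappa$ and $1/\theta\le\kappa$. For the nearest guess of $\alpha$, these approximations therefore add less than $1/4$ to the error.

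Finally, the algorithm draws $y$ from $N(0,\tau I)$, which requires no knowledge of $u$. The likelihood ratio of $N(\theta u,\tau I)$ to this distribution has second moment at most $e^{\theta^2/\tau}$. By Cauchy–Schwarz, $y\in\mathcal G$ with probability at least $e^{-\theta^2/\tau}/16$. Since $\theta^2/\tau=O(\mu\kappa^4\ell^3/\delta^2)$, the claim follows. □

**3) *Scales containing few inputs can be crossed without guessing.***

Put $h=10^{-5}\delta^2/\kappa^2$. *Given $S\subseteq U$ with $\Pr(S)\ge\delta/2$, one can compute a subspace $Z\supseteq Y$ of dimension at most $d-1$ such that, for all $w$ and $\sigma\ge0$,*

$$\Pr(x\in S,\ |w\cdot x|>\sigma)\le h\quad\Longrightarrow\quad\operatorname{dist}(w,Z)\le n\sigma.\tag{12}$$

*Proof:* Maintain weights $\omega:U\to[0,1]$, starting from $\mathbf 1_S$. At most $\delta/4$ of mass will be removed, so $\bar\omega=\mathbb E\omega\ge\delta/4$ throughout.

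Let $M_\omega=\mathbb E\omega xx^{\mathsf T}$ have orthonormal eigenvectors $v_i$ and eigenvalues $\lambda_i$. Let $Z_\omega$ be spanned by those with $\lambda_i<\bar\omega/2$. By (7), $\|M_\omega-\bar\omega I\|_F^2\le2\kappa^2\bar\omega$. Hence $\dim Z_\omega\le d_0=32\kappa^2/\delta$. Define the score

$$J(x)=\sum_{0<\lambda_i<\bar\omega/2}\frac{(v_i\cdot x)^2}{\lambda_i}.$$

Then $\mathbb E\omega J\le d_0$. Also $(v\cdot x)^2\le J(x)\,v^{\mathsf T}M_\omega v$ whenever $v\in Z_\omega$ and $\omega(x)>0$.

Repeatedly replace $\omega$ by $\omega(1-\beta J)$. Take $\beta$ as large as possible while weights stay nonnegative and the total removed mass stays at most $\delta/4$. Stop when that limit is reached or when $\mathbb E\omega J=0$. Every update except possibly the last zeroes a weight, so there are at most $|U|+1$ updates. Output $Z_\omega+Y$.

Assume the hypothesis of (12), and let $S'=\{x\in S:|w\cdot x|>\sigma\}$. Consider a time at which $L^2=\mathbb E\omega(w\cdot x)^2$ exceeds $16\sigma^2$. Then $S'$ carries at least $15/16$ of $L^2$.

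Write $w=v+u$, with $v\in Z_\omega$ and $u\perp Z_\omega$. Then $v^{\mathsf T}M_\omega v\le L^2$ and $|u|^2\le8L^2/\delta$. By (7),

$$\mathbb E\omega\mathbf 1_{S'}(u\cdot x)^2\le\kappa\sqrt{5h}\,|u|^2\le L^2/16.$$

The triangle inequality gives $\mathbb E\omega\mathbf 1_{S'}(v\cdot x)^2\ge L^2/2$, and so $\mathbb E\omega\mathbf 1_{S'}J\ge1/2$. An update at such a time takes at least a fraction $1/(2d_0)$ of its removed mass from $S'$.

The quantity $L$ never increases. If $L>4\sigma$ at the end, then the full mass $\delta/4$ has been removed, and at least $\delta/(8d_0)>h$ of it came from $S'$. This is impossible. Thus finally $L\le4\sigma$, and

$$\operatorname{dist}(w,Z_\omega)^2\le8L^2/\delta\le128\sigma^2/\delta\le n^2\sigma^2.\qquad\square$$

**4) *Steps 2 and 3 combine into a round.***

A round begins with a known subspace $Z\supseteq Y$ of dimension at most $d-1$, and a number $s$ with $\operatorname{dist}(w,Z)\le s$. The number $s$ is used only in the analysis. Initially $Z=Y$ and $s=1$.

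If $s\le s_*$, stop and output $Z$. Otherwise write $w/s=v+u$, with $v\in Z$ and $u\perp Z$. Then $|u|\le1$. The hypotheses of the theorem give $s_*\ge e^{-n^2}$, so $|v|\le e^{n^2}$.

*Guessing $v$.* Apply Lemma 2 to $5n^3+1$ copies of $U$, and choose one of the resulting candidates $b$ at random. With probability $n^{-O(d)}$, it matches $v$ outside a fraction $\eta$ of $U$. Put

$$S_0=\{x\in U:|b\cdot x|\le n/2\}.$$

Every matched point with $|w\cdot x|\le s$ lies in $S_0$. Every matched point of $S_0$ satisfies

$$\big|(b+u)\cdot x-w\cdot x/s\big|\le\eta,\qquad|w\cdot x|\le ns.\tag{13}$$

*Refining $u$.* Let $i_*=\lceil4\log_2n\rceil$, and put

$$\mu_0=\Pr\big(n^{-6}s\le|w\cdot x|\le ns\big).$$

Guess the smallest integral power of two $\mu$ that is at least $\min(1,\mu_0+\kappa^{-2})$. There are $O(\log n)$ possibilities.

Starting from $\Delta_0=0$, construct vectors $\Delta_i\perp Y$ with $|u-\Delta_i|\le2^{-i}$, for $i\le i_*$. As soon as $2^{-i}s\le s_*$, stop and output $Z+\operatorname{span}(\Delta_i)$. This subspace has dimension at most $d$ and is within $s_*$ of $w$.

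Otherwise, for $i<i_*$, apply step 2 to $S_0$, with the known function $t(x)=2^i(b+\Delta_i)\cdot x$ and the unknown vector $2^i(u-\Delta_i)$. Here $z=2^i(b+u)\cdot x$, and both conditions in (9) follow from (13):

- A matched point with $|w\cdot x|\le\gamma s_*$ lies in $S_0$ and has $|z|\le\gamma+2^i\eta\le2\gamma$. These points have mass at least $\delta-\eta\ge\delta/2$.
- A matched point of $S_0$ with $|z|>1/n$ has $n^{-6}s\le|w\cdot x|\le ns$. The second probability in (9) is thus at most $\min(1,\mu_0+\eta)\le\mu$.

Set $\Delta_{i+1}=\Delta_i+2^{-i}\hat u$.

*Passing to the next round.* If the procedure has not stopped, put

$$S=\{x\in S_0:|(b+\Delta_{i_*})\cdot x|\le n^{-3}\}.$$

At matched points of $S_0$, the number $(b+\Delta_{i_*})\cdot x$ differs from $w\cdot x/s$ by at most $\eta+n^{-7/2}\le n^{-3}/2$. Since $s_*<n^{-4}s$, the set $S$ contains all matched points with $|w\cdot x|\le\gamma s_*$. Hence $\Pr(S)\ge\delta/2$. Moreover, all matched points of $S$ have $|w\cdot x|\le2n^{-3}s$.

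Let $\sigma$ be the least nonnegative number with $\Pr(\sigma<|w\cdot x|\le2n^{-3}s)\le h/2$. At $\sigma=0$ this probability is at least $\delta$. So $0<\sigma\le2n^{-3}s$, and

$$\Pr\big(\sigma\le|w\cdot x|\le2n^{-3}s\big)>h/2.\tag{14}$$

Because $\eta\le h/2$, the hypothesis of (12) holds for $S$. Step 3 gives the subspace for the next round, with

$$s'=n\sigma\le2n^{-2}s.$$

**5) *All guesses succeed together with probability $e^{-O(K)}$.***

The intervals in (14) for different rounds are disjoint, since $2n^{-3}s'<\sigma$. There are therefore at most $2/h+1=O(\kappa^2/\delta^2)$ rounds.

The number $s$ falls by a factor of at least $n$ in each round. Each input is consequently counted in $\mu_0$ in at most eight rounds, and

$$\sum_{\text{rounds}}\mu\le16+2\kappa^{-2}(2/h+1)=O(\delta^{-2}).$$

The algorithm guesses its stopping point among polynomially many possibilities. The negative logarithm of the probability that every guess succeeds is at most

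$$O\!\left(\frac{\kappa^2}{\delta^2}\,d\log n\right)+O\!\left(\frac{i_*\kappa^4\ell^3}{\delta^2}\sum_{\text{rounds}}\mu\right)=O(K).$$

An attempt is abandoned if some $|\Delta_i|>2$ or if $\Pr(S)<\delta/2$. Neither happens when the guesses succeed. Every attempt then obeys the stated time and dimension bounds, using only (R1).

Make $n^2e^{O(K)}$ independent attempts and list their outputs. The probability that none succeeds is at most $e^{-n^2}$. □
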